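\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{pro}{\bf Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lin}{span}

\begin{document}
\title[Relaxed projections under repetitive control]{The power of the condition number in relaxed projections under repetitive control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility, weighted projections, repetitive control, rate of convergence}
\subjclass[2020]{47H09, 65F10, 90C25}

\begin{abstract}
We study averaged relaxed projections, with uniformly nondegenerate weights, onto $N$ closed convex sets with a common point. Every subfamily is assumed to satisfy a linear error bound with constant $\kappa$. When $\log\kappa$ exceeds a constant multiple of $\log^2N$, the worst-case number of rounds of a repetitive control needed to halve the error is shown to be $\kappa^{\Theta(N)}$. The lower bound holds for ordinary projections onto subspaces of a Euclidean space whose dimension depends on $N$ and $\kappa$. For the length of the trajectories, and for the amplification of perturbations in the case of subspaces, the optimal power for fixed $N$ is exactly $\kappa^{N-1}$.
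\end{abstract}
\maketitle

\section{Introduction and preliminaries}

Projection algorithms look for a common point of closed convex sets $C_1,\ldots,C_N$ by treating a few of the sets at a time; the general theory is presented in \cite{BB}. Call a stretch of the algorithm in which every set is used a \emph{round}. Under intermittent control the rounds have bounded length, while under repetitive control their lengths are arbitrary. Szwarc \cite[Thm 2]{Sz} proved convergence in Euclidean space under a condition which counts the rounds and ignores their lengths. His key lemma says that every round makes a definite amount of progress. It is proved by compactness and does not say how much.

A quantitative answer requires regularity of all subfamilies, a type of condition introduced by Bauschke \cite{B}. For subspaces with regularity constant $\kappa$, the work of G\"unt\"urk and Thao \cite{GT} shows that $O(\kappa^{2(N-1)})$ rounds halve the error (see \cite[Cor.~3.6]{BT}). One might suspect that this exponent comes only from the induction in the proof. For rounds of bounded length the exponent is $2$, whatever $N$ is. By an inequality of Kirchheim, Kopeck\'a and M\"uller \cite{KKM}, it is also $2$ for arbitrary rounds if the subspaces are hyperplanes, or if the dimension of the space is fixed.

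Our main result, Theorem 2, shows that in general the exponent does grow linearly with $N$. For $\log\kappa\ge A_0\log^2N$ we construct $N$ subspaces of a Euclidean space which require $\kappa^{c_0N}/2$ rounds, where $A_0$ and $c_0$ are positive absolute constants. Thus no bound of the form $f(N)\kappa^a$, with $a$ independent of $N$, holds in all dimensions. Theorem 1 gives an upper bound with exponent at most $N$ for convex sets and weighted averages.

We also determine two related exponents exactly. G\"unt\"urk and Thao proved that the trajectories have finite length (see \cite{BT2} for polyhedral cones). Aharoni, Duchet and Wajnryb \cite{ADW} and Meshulam \cite{M} proved that projections onto finitely many affine subspaces of a Euclidean space stay bounded even when there is no common point; extensions are given in \cite{BT,RC}. The bounds for these two quantities obtained in \cite{GT} and \cite{BT} have degree of order $N^2$ in the regularity constant. In Section 4 we lower both degrees to $N-1$, the first one for general regular families of convex sets, and we show that $N-1$ is optimal.

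Let $C_1,\ldots,C_N$ be closed convex subsets of a real Hilbert space with nonempty intersection $C$. For $S\subset\{1,\ldots,N\}$ put $C_S=\bigcap_{i\in S}C_i$, with $C_\emptyset$ the whole space. For $\kappa\ge1$ the family is called \emph{$\kappa$-regular} if
\begin{equation}\label{reg}
d(x,C_S)\le\kappa\max_{i\in S}d(x,C_i)\qquad\text{for all $x$ and all }S\ne\emptyset .
\end{equation}
As in \cite{Sz}, for $\beta_i\ge0$ with $0<|\beta|:=\sum_i\beta_i\le2$ we set
$$Q_\beta=I-\sum_{i=1}^N\beta_i(I-P_{C_i}),\qquad
\nu(\beta)=\min_{i:\,\beta_i>0}\frac{2\beta_i(2-|\beta|)}{\beta_i+2-|\beta|}.$$
Always $\nu(\beta)\le1$, with equality when $Q_\beta$ is a single projection. We consider finite or infinite sequences
$$x^{(k)}=Q_{\beta^{(k)}}(x^{(k-1)}),\qquad \nu(\beta^{(k)})\ge\nu>0 .$$
Let $I^{(k)}=\{i:\beta^{(k)}_i>0\}$ be the set of active indices, and let
$$\delta_k=\max_{i\in I^{(k)}}d(x^{(k-1)},C_i).$$
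Then $\|x^{(k)}-x^{(k-1)}\|\le2\delta_k$. By \cite[Thm 1]{Sz}, which is valid in Hilbert space,
\begin{equation}\label{fejer}
\|x^{(k)}-c\|^2\le\|x^{(k-1)}-c\|^2-\nu\delta_k^2,\qquad c\in C_{I^{(k)}}.
\end{equation}
Hence $d^2(x^{(k)},C)\le d^2(x^{(k-1)},C)-\nu\delta_k^2$. Moreover, if only indices from $S$ are active in the steps $s+1,\ldots,t$, then
\begin{equation}\label{stay}
\|x^{(t)}-x^{(s)}\|\le2d(x^{(s)},C_S).
\end{equation}

\noindent{\bf Remark.} The constant used in \cite{GT,BT} is a number $\kappa_*$ such that $d(x,C_{S\cup T})\le\kappa_*\max\{d(x,C_S),d(x,C_T)\}$ for all $x,S,T$. Under (\ref{reg}) one can take $\kappa_*=\kappa$. So their upper bounds hold with $\kappa$, and our lower bounds hold with $\kappa_*$.

\section{Auxiliary results}

We begin with a quantitative form of \cite[Lemma 1]{Sz}.

\begin{thm}
If the family is $\kappa$-regular and the steps $1,\ldots,n$ form a round, then
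$$d(x^{(0)},C)\le3^N\kappa^{\lfloor N/2\rfloor}\max_{k\le n}\delta_k .$$
Consequently
$$d^2(x^{(n)},C)\le\bigl(1-\nu\,9^{-N}\kappa^{-2\lfloor N/2\rfloor}\bigr)\,d^2(x^{(0)},C).$$
\end{thm}
\begin{proof}
Put $\delta=\max_k\delta_k$ and $D_j=(3^j-1)\kappa^{\lfloor j/2\rfloor}$. We show by induction on $j$ that if a stretch of steps starts at $x$, and the set $S$ of indices active in it has $j$ elements, then $d(x,C_S)\le D_j\delta$. This is clear for $j\le1$.

Let $j\ge2$ and number the steps of the stretch from $1$. Take the least $t$ with $I^{(1)}\cup\ldots\cup I^{(t)}=S$, and then the greatest $s$ with $I^{(s)}\cup\ldots\cup I^{(t)}=S$. If $s<t$, some index of $I^{(t)}$ does not occur before step $t$, and some index of $I^{(s)}$ does not occur in the steps $s+1,\ldots,t$. These indices are different, so the steps strictly between $s$ and $t$ use at most $j-2$ indices. By (\ref{stay}),
$$d(x^{(s-1)},C_i)\le(3+2D_{j-2})\delta,\qquad i\in S,$$
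which is also true when $s=t$. The steps before $s$ use at most $j-1$ indices. Therefore
$$d(x,C_S)\le\bigl(2D_{j-1}+\kappa(3+2D_{j-2})\bigr)\delta\le D_j\delta .$$
The second assertion follows from (\ref{fejer}).
\end{proof}

The rest of this section prepares the lower bound. It is well known that many projections at small angles can move a vector with little loss of norm. The idea of imitating many subspaces by a few, at the price of longer products, is due to Paszkiewicz \cite{P} (see also \cite{KP}). We need a version whose price is polynomial, and which can be applied again to its own error without worsening the regularity constant. For this purpose we construct the Gram matrix of the trajectory first and the subspaces last.

For a finite real matrix $M$ let
$$\gamma(M)=\min\bigl\{\max_s|y_s|\,\max_t|r_t|\ :\ M(s,t)=\ip{y_s}{r_t}\bigr\},$$
where $y_s,r_t$ are vectors in a Euclidean space. This is the usual factorization norm \cite{Pi}. It dominates the entries and is submultiplicative for entrywise products. It does not increase when the rows, or the columns, are replaced by linear combinations of them with coefficients of total modulus at most $1$. The indicator matrix of a relation $f(s)=g(t)$ has norm at most $1$. For a positive semidefinite matrix, $\gamma$ is the largest diagonal entry.

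Consider the times $0,\ldots,m$ and the steps $1,\ldots,m$, where step $k$ has the endpoints $k-1$ and $k$. A \emph{kernel} is a matrix $\Gamma(s,t)$ indexed by pairs of times. It is \emph{positive} if it is symmetric and positive semidefinite. A \emph{step matrix} $M(k,t)$ is indexed by a step and a time. An example is
$$\partial\Gamma(k,t)=\Gamma(k,t)-\Gamma(k-1,t).$$
We put
$$w_k(M)=M(k,k-1)+M(k,k),\qquad W(M)=\max_t\Bigl|\sum_{k\le t}w_k(M)\Bigr| .$$
For a positive kernel $\Phi$ we have $w_k(\partial\Phi)=\Phi(k,k)-\Phi(k-1,k-1)$, so $W(\partial\Phi)\le\gamma(\Phi)$.

A step matrix $E$ is \emph{exact} for a coloring of the steps if $E(k,t)=0$ whenever $t$ is an endpoint of a step of the same color as $k$. In that case $W(E)=0$.

Divide every step into $p$ equal steps. Let $\Gamma^{[p]}$ be obtained from $\Gamma$ by linear interpolation in both variables, and let
$$M^{[p]}(k,t)=p^{-1}M(\lceil k/p\rceil,t/p),$$
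with linear interpolation in the second variable. Subdivision commutes with $\partial$. It preserves positivity, and also exactness if the new steps inherit their colors. The sum of the numbers $w_k$ over the parts of an old step equals the old value. Hence
\begin{gather*}
\gamma(\Gamma^{[p]})\le\gamma(\Gamma),\qquad\gamma(M^{[p]})\le\gamma(M)/p,\\
W(M^{[p]})\le W(M)+2\gamma(M).
\end{gather*}

The first lemma makes any step matrix almost exact, using many colors.

\begin{lem}
For a step matrix $M$ and an integer $p\ge1$ there is a positive kernel $\Phi$ such that $M^{[p]}+\partial\Phi=E+R$, where $E$ is exact for the coloring in which all steps have different colors, $W(R)=0$, and
\begin{gather*}
\gamma(E+R)\le3\gamma(M)/p,\qquad\gamma(R)\le3\gamma(M)/p^2,\\
\gamma(\Phi)\le3W(M)+6\gamma(M).
\end{gather*}
\end{lem}
\begin{proof}
We may assume that $\mu=\gamma(M)>0$. Put $D=W(M)+2\mu$ and
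$$b_t=\Bigl(2D-\sum_{k\le t}w_k(M^{[p]})\Bigr)^{1/2},\qquad\Phi(s,t)=b_sb_t .$$
Then $D\le b_t^2\le3D$ and $|b_k-b_{k-1}|\le\mu/(p\sqrt D)$. Thus $M'=M^{[p]}+\partial\Phi$ satisfies $\gamma(M')\le3\mu/p$, and $M'(k,k)=-M'(k,k-1)$ for all $k$. Also
$$|M'(k,k)-M'(k,k-1)|\le\frac{2\mu}{p^2}+(b_k-b_{k-1})^2\le\frac{3\mu}{p^2}.$$
Let $R$ consist of the entries $(k,k)$ and $(k,k-1)$ of $M'$, and let $E=M'-R$. Each of the two diagonals of $R$ has norm at most $3\mu/(2p^2)$.
\end{proof}

The second lemma reduces the number of colors.

\begin{lem}
Let $E$ be exact for a coloring with at most $2^L$ colors, and let $L^2$ divide $p$. There is a positive kernel $\Phi$ such that $E^{[p]}+\partial\Phi=E'+R$, where $E'$ is exact for a coloring with at most $4L^2$ colors, and
\begin{gather*}
\gamma(E')\le L^4p^{-1}\gamma(E),\qquad\gamma(R)\le6L^4p^{-3/2}\gamma(E),\\
\gamma(\Phi)\le4L^4p^{-1/2}\gamma(E).
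\end{gather*}
\end{lem}
\begin{proof}
Write the color of step $k$ as $\tau(k)\in\{0,1\}^L$, and put $\tau(0)=\tau(1)$, $\tau(m+1)=\tau(m)$. Let $\chi_i(a,b)$ be $1$ if the strings $a,b$ first differ at position $i$, and $0$ otherwise. This is the indicator of the relation $(a_1,\ldots,a_i)=(b_1,\ldots,b_{i-1},1-b_i)$. For $u=(i,j)\in\{1,\ldots,L\}^2$ set
$$E_u(k,t)=E(k,t)\,\chi_i(\tau(k),\tau(t))\,\chi_j(\tau(k),\tau(t+1)).$$
Then $\gamma(E_u)\le\gamma(E)$, and $E=\sum_uE_u$ by exactness.

Label the new steps cyclically by the $L^2$ pairs $u$, and denote the label of step $k$ by $u(k)$. Define
$$E'(k,t)=L^2E^{[p]}_{u(k)}(k,t).$$
Summing over the labels gives the bound for $\gamma(E')$. To a new step with label $(i,j)$ inside the old step $k$ give the color $(i,j,\tau_i(k),\tau_j(k))$. If a part of the old step $l$ has the same color, then $\tau(k)$ and $\tau(l)$ agree at the positions $i$ and $j$. Hence $E_{(i,j)}(k,l)=E_{(i,j)}(k,l-1)=0$, and the interpolated row vanishes on the whole old step $l$. So $E'$ is exact.

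Let $Y(s,t)=\sum_{k\le s}(E^{[p]}-E')(k,t)$. A full cycle of labels lies within one old step and contributes zero. Therefore $Y(0,t)=0$ and
$$Y(s,t)=\sum_u\theta_u(s)E_u^{[p]}(s,t),\qquad|\theta_u(s)|\le L^2,\quad s\ge1.$$
Thus $\gamma(Y)\le\varepsilon:=L^4\gamma(E)/p$. Write $Y(s,t)=\ip{y_s}{r_t}$ with $|y_s|^2\le\varepsilon p^{-1/2}$ and $|r_t|^2\le\varepsilon p^{1/2}$. Since $Y(s,\cdot)$ is affine between old times, we may take $r$ affine between old times. Then $|r_k-r_{k-1}|\le2\max_t|r_t|/p$.

Put $\Phi(s,t)=\ip{y_s-r_s}{y_t-r_t}$ and $R=\partial(Y+\Phi)$. We have $\gamma(\Phi)\le4\varepsilon p^{1/2}$ and
$$R(k,t)=\ip{y_k-y_{k-1}}{y_t}+\ip{r_k-r_{k-1}}{r_t-y_t},$$
whence $\gamma(R)\le6\varepsilon p^{-1/2}$.
\end{proof}

The next proposition obtains a polynomial gain with a fixed number of colors. The point is that one subdivision can serve an application of Lemma 1 and many applications of Lemma 2 at the same time.

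\begin{pro}
Let $h$ be a sufficiently large power of $2$, let $B=2^{80h(2h-1)}$, and let $mB\le2^{2^h}$. Suppose that a kernel $\Gamma$ with $m$ steps satisfies $\gamma(\Gamma)\le\sigma$ and $W(\partial\Gamma)\le\sigma$. Then there is a positive kernel $\Phi$ such that
$$\gamma(\Gamma^{[B]}+\Phi)\le B\sigma,\qquad\partial(\Gamma^{[B]}+\Phi)=E+R,$$
where $E$ is exact for a coloring with at most $2^{20}$ colors, $W(R)=0$, and $\gamma(R)\le12B^{-33/32}\sigma$.
\end{pro}
\begin{proof}
Assume that $\sigma=1$. Put
$$\lambda=2^{5h},\quad G=\lambda^{16},\quad\rho_j=2\lambda^{-j},\quad
L_i=\max\{2^{h/2^i},256\}\quad(1\le 2^i\le h).$$
Thus $B=G^{2h-1}$. We proceed in stages $j=1,\ldots,2h-1$. In each stage every step is divided into $G$ parts, and the matrices already constructed are subdivided without change of notation. The \emph{cost} of a step matrix $M$ at stage $j$ is $G^j\gamma(M)$. It does not increase under subdivision.

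A \emph{block of rank $i$} is an interval $J=(a,a+2^i]\subset(0,h]$ with $2^i$ dividing $a$. At stage $a+2^{i+1}-1$ we shall create a step matrix $E_J$, exact for a coloring with at most $2^{L_i}$ colors, such that
\begin{equation}\label{force}
\operatorname{cost}(E_J)\le\lambda^{i+1}\rho_a .
\end{equation}
It is kept until the matrix of its parent block is created. After stage $j$ we shall have
\begin{equation}\label{stage}
\partial(\Gamma+\Phi_j)=R_j+\sum_JE_J,
\end{equation}
with $\Phi_j$ positive and the sum taken over the matrices being kept. The cost of $R_j$ will be at most $\rho_j$ for $j\le h$, and at most $\rho_h+\ldots+\rho_j$ for $j>h$. We start with $\Phi_0=0$ and $R_0=\partial\Gamma$. Stage $j$ consists of two operations.

First, if $j\le h$, apply Lemma 1 to $R_{j-1}$ with $p=G$. Its exact part is $E_{(j-1,j]}$. It has cost at most $6\rho_{j-1}$ and uses at most $mB\le2^{L_0}$ colors. The remainder has cost at most $3\rho_{j-1}/G\le\rho_j/2$. If $j>h$, we only subdivide $R_{j-1}$.

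Secondly, consider each block $J=(a,a+2^i]$ with $i\ge1$ and $j=a+2^{i+1}-1$. There is at most one of each rank. The matrices of its two halves were both present at stage $j-2^{i-1}$. Their sum at that stage has cost at most $2\lambda^i\rho_a$ and is exact for the product of the two colorings. Apply Lemma 2 to this sum with
$$L=2L_{i-1},\qquad p=G^{2^{i-1}}.$$
Both numbers are powers of $2$, and $12L^4\le\lambda$, so $L^2$ divides $p$. The resulting matrices belong to stage $j$. Call the exact part $E_J$. It satisfies (\ref{force}), and its number of colors is at most $16L_{i-1}^2\le16L_i^4\le2^{L_i}$. The cost of the remainder and the norm of the positive kernel are both at most
$$\lambda^{i+1}p^{-1/2}\rho_a\le\lambda^{i+1-2^{i+2}+2^{i+1}}\rho_j\le\lambda^{-i}\rho_j .$$
The sum of these bounds over $i\ge1$ is at most $\rho_j/2$.

Let $R_j$ be the sum of all the remainders, and obtain $\Phi_j$ by adding the new positive kernels to $\Phi_{j-1}$. This gives (\ref{stage}) with the stated costs.

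After stage $2h-1$ only $E=E_{(0,h]}$ is left. It was created with $L=512$, so it uses at most $2^{20}$ colors. Apply Lemma 1 once more, with $p=1$, to $R_{2h-1}$. Add its positive kernel to $\Phi_{2h-1}$ to get $\Phi=\Phi_{2h}$, and let $R$ be the sum of its two step matrices. Then $W(R)=0$ and
$$B\gamma(R)\le6\rho_h=12\lambda^{-h}\le12B^{-1/32}.$$

Finally, every subdivision of $\partial\Gamma$ has $W\le5$. So (\ref{stage}) gives $W(R_j)\le5+\gamma(\Phi_j)$, while $\gamma(R_j)\le2$. By Lemma 1, $\gamma(\Phi_j)\le4\gamma(\Phi_{j-1})+28$. Hence $\gamma(\Phi)\le10\cdot4^{2h}\le B-1$.
\end{proof}

Two sequences $c(t),r(t)$ in a Euclidean space form an \emph{elementary pair} if
$$c(k)\ne c(k-1)\quad\Longrightarrow\quad r(k-1)=r(k)=0 .$$
Later $c$ will be a block of unknowns and $r$ its residual. Elementary pairs remain elementary under subdivision. They also do so under the change of time $\pi(s)=\lceil s/4\rceil$, $0\le s\le4m$, which inserts three idle steps after every step.

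\begin{lem}
Suppose that $\partial\Gamma=E+R$, where $E$ is exact for a coloring $\tau$ with $q$ colors, $W(R)=0$, and $\gamma(\Gamma),\gamma(R)\le D$. Then
$$\Gamma(\pi s,\pi t)=\sum_{i=1}^{q+2}\ip{c_i(s)}{r_i(t)}+\Delta(s,t),$$
where the pairs $(c_i,r_i)$ are elementary, $|c_i(t)|^2,|r_i(t)|^2\le3D$, and
$$\gamma(\Delta)\le\gamma(R),\qquad W(\partial\Delta)=0.$$
\end{lem}
\begin{proof}
Let $\phi_t$ be the indicator of $t\equiv0,1\pmod 4$, and $\psi_s$ the indicator of $s\equiv1,2\pmod4$. The kernel $\Gamma(\pi s,\pi t)$ is the sum of
\begin{align*}
\Gamma_i(s,t)&=\psi_s\phi_t\,\mathbf 1_{\{\tau(\pi s)=i\}}E(\pi s,\pi t),\qquad1\le i\le q,\\
\Gamma_{q+1}(s,t)&=(1-\phi_t)\,\Gamma(\pi s,\pi t),\\
\Gamma_{q+2}(s,t)&=\phi_t\,\Gamma(\pi s-\psi_s,\pi t),\\
\Delta(s,t)&=\psi_s\phi_t\,R(\pi s,\pi t),
\end{align*}
where terms with the factor $\psi_s=0$ are zero. Clearly $\gamma(\Gamma_i)\le3D$ and $\gamma(\Delta)\le\gamma(R)$.

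Whenever the row of some $\Gamma_i$ changes in a step, its columns at both endpoints of that step vanish. Indeed, the row of $\Gamma_{q+1}$ changes only in the steps $4k-3$, at whose endpoints $\phi=1$. The row of $\Gamma_{q+2}$ changes only in the steps $4k-1$, at whose endpoints $\phi=0$. For $i\le q$ the row of $\Gamma_i$ changes only in the steps $4k-3$ and $4k-1$ with $\tau(k)=i$. The corresponding columns vanish by exactness in the first case, and because $\phi=0$ in the second.

It follows that all $w_k(\partial\Gamma_i)$ vanish. The same is true for the kernel $\Gamma(\pi s,\pi t)$, since $W(E)=W(R)=0$. Hence $W(\partial\Delta)=0$.

Factor $\Gamma_i(s,t)=\ip{c_i(s)}{r_i(t)}$ with the required bounds, in a space of least dimension. Each of the two sequences spans this space, since otherwise we could project onto its span. So equal rows give equal vectors $c_i(s)$, and a zero column gives $r_i(t)=0$. Thus the pair is elementary.
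\end{proof}

\section{Main result}

\begin{thm}
There are absolute constants $c_0,A_0>0$ with the following property. Let $N\ge2$ and $\log\kappa\ge A_0\log^2N$. Then there exist a $\kappa$-regular family of linear subspaces $C_1,\ldots,C_N$ of a Euclidean space, a point $x\notin C$, and a finite product $T$ of the projections $P_{C_i}$, containing each of them, such that
$$\|Tx-x\|\le\kappa^{-c_0N}d(x,C).$$
Consequently $d(T^kx,C)\ge(1-k\kappa^{-c_0N})\,d(x,C)$ for all $k\ge1$.
\end{thm}

\noindent{\bf Remark.} Fix $\nu$. By Theorems 1 and 2, in the stated range of $\kappa$ the worst-case number of rounds needed to halve the distance to $C$ lies between $\frac12\kappa^{c_0N}$ and $\lceil2\nu^{-1}(9\kappa)^N\rceil$. The constant $c_0$ given by the proof is very small, and we do not determine its best value.

\begin{proof}
The last assertion follows from the first, since $T$ is nonexpansive. We may always add copies of the whole space to a family. Two lines in the plane at an angle $\alpha\le\pi/2$ are $\kappa$-regular with $\kappa=1/\sin(\alpha/2)$. For $x\in C_1$ they satisfy
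$$\|P_{C_1}P_{C_2}x-x\|=\|x\|\sin^2\alpha\le4\kappa^{-2}\|x\| .$$
This settles every bounded range of $N$. So we may assume that
$$n:=\lfloor(N-1)/q\rfloor\ge1800,\qquad\text{where }q=2^{20}+2 .$$

Let $h$ be the largest power of $2$ for which $B=2^{80h(2h-1)}$ satisfies $B^7\le\kappa$. Doubling $h$ replaces $B$ by at most $B^5$, so $\kappa<B^{35}$. If $A_0$ is large, then $h$ is large and $N\le2^{h/2}$. In particular
$$(4B)^n\le2^{2^h},\qquad32N\le B^2 .$$
Put $\eta=B^{-4}$ and $\sigma_l=(13B^{-33/32})^l$. For a sequence of vectors $y$ let $[y]$ denote the positive kernel $\ip{y(s)}{y(t)}$.

For $l=0,\ldots,n$ we construct a positive kernel $\Gamma$ with $m=(4B)^l$ steps, elementary pairs $(c_i,r_i)$ for $1\le i\le lq$, and a real sequence $\xi$ with $\xi(0)=1$, $\xi(m)=-1$, such that
\begin{gather}
\Gamma(s,t)=\sum_i\ip{c_i(s)}{r_i(t)}+\Delta(s,t),\qquad\gamma(\Delta),\,W(\partial\Delta)\le\sigma_l,\label{dec}\\
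\Gamma\succeq[\xi]+\eta\sum_i\bigl([c_i]+[r_i]\bigr).\label{dom}
\end{gather}
Here $\succeq$ is the positive semidefinite order. It is essential that $\eta$ does not depend on $l$.

For $l=0$ take $\Gamma=\Delta=[\xi]$. To pass from $l$ to $l+1$, apply Proposition~1 to $\Delta$. Subdivide all objects into $B$ parts, and add the resulting $\Phi$ to both $\Gamma$ and $\Delta$. Next make the change of time $\pi$ in all objects and apply Lemma 3 to the new $\Delta$, with $D=B\sigma_l$. This splits off $q$ new elementary pairs. What remains of $\Delta$ has norm at most $12B^{-33/32}\sigma_l$, and $W(\partial\Delta)=0$. Finally add $\eta\sum([c_i]+[r_i])$, summed over the new pairs, to both $\Gamma$ and $\Delta$. This positive kernel has norm at most $6q\eta B\sigma_l\le B^{-2}\sigma_l$. Thus (\ref{dec}) and (\ref{dom}) hold for $l+1$.

For $l=n$ write $\Delta(s,t)=\ip{y(s)}{f(t)}$ with $|y(s)|^2,|f(t)|^2\le\sigma_n$. Put
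$$c_0(t)=(y(t),y(t),f(t)),\qquad r_0(t)=(f(t),y(t),f(t)),$$
and add $[y]+[f]$ to $\Gamma$. Let $X_i$ be the space of the pair with index $i$, let $X=\bigoplus_{i=0}^{nq}X_i$, and let $c(t),r(t)\in X$ have the components $c_i(t),r_i(t)$. Since $\eta\le1/3$, we now have
\begin{equation}\label{final}
\Gamma(s,t)=\ip{c(s)}{r(t)},\qquad\Gamma\succeq[\xi]+\eta\bigl([c]+[r]\bigr).
\end{equation}

\begin{lem}
There is a symmetric operator $A$ on $X$ such that $Ac(t)=r(t)$ for all $t$, and $(\eta^2/16)I\preceq A\preceq(2/\eta)I$.
\end{lem}
\begin{proof}
Let $U$ and $V$ be the matrices with columns $c(t)$ and $r(t)$, so that $\Gamma=U^{\top}V=V^{\top}U$. Let $\Pi$ be the orthogonal projection onto the complement of the range of $U$, and let $\Gamma^+$ be the pseudoinverse of $\Gamma$. Put
$$A=V\Gamma^+V^{\top}+\Pi,\qquad\|v\|^2=\ip{Av}v .$$
Since $\eta V^{\top}V\preceq\Gamma$, we have $AU=V\Gamma^+\Gamma=V$ and $0\preceq A\preceq(\eta^{-1}+1)I$. Write any $v$ as $Uz+w$ with $w=\Pi v$. Then $|w|\le\|v\|$. Since $\eta U^{\top}U\preceq\Gamma=U^{\top}AU$, we also have
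$$\sqrt\eta\,|Uz|\le\|Uz\|\le\|v\|+\|w\|\le\bigl(1+\sqrt{2/\eta}\bigr)\|v\|.$$
Hence $|v|\le(4/\eta)\|v\|$.
\end{proof}

We continue the proof of Theorem 2. From now on distances and projections refer to the inner product $\ip{Au}v$ and its norm $\|\cdot\|$. Define
$$C_i=\{v\in X:(Av)_i=0\},\qquad0\le i\le nq .$$
These are at most $N$ subspaces. The orthogonal complement of $C_S$ is $X_S=\bigoplus_{i\in S}X_i$. So $d(v,C_S)$ is the maximum of $\ip{Av}u$ over $u\in X_S$ with $\|u\|\le1$. By Lemma 4,
\begin{equation}\label{dist}
\sqrt{\eta/2}\;|(Av)_S|\le d(v,C_S)\le(4/\eta)\,|(Av)_S| .
\end{equation}
Hence the family is regular with constant $\sqrt{32N}\,B^6\le B^7\le\kappa$.

Let $z_0,\ldots,z_{2m}$ be the sequence $c(0),\ldots,c(m),c(m-1),\ldots,c(0)$. Let $S_k$ consist of $0$ and of those $i$ for which the $i$th components of $z_{k-1}$ and $z_k$ differ. Then $z_k-z_{k-1}$ is orthogonal to $C_{S_k}$. The pairs with $i\ge1$ are elementary, so $(Az_k)_i=0$ for $i\in S_k\setminus\{0\}$. Since $|r_0(t)|^2\le3\sigma_n$, formula (\ref{dist}) gives $d^2(z_k,C_{S_k})\le48B^8\sigma_n$.

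Define $x_0=z_0$ and $x_k=P_{C_{S_k}}x_{k-1}$. We have the orthogonal decomposition
$$z_k-x_k=(z_k-P_{C_{S_k}}z_k)+P_{C_{S_k}}(z_{k-1}-x_{k-1}).$$
Therefore, for every $k\le2m$,
$$\|z_k-x_k\|^2\le96B^8m\sigma_n=96B^8(52B^{-1/32})^n\le B^{9-n/40}\le B^{-n/50}.$$

Put $x=x_0$ and $\varepsilon=B^{-n/100}$. Discard the subspaces whose indices lie in no $S_k$, and let $C$ be the intersection of the others. By (\ref{final}) we have $\|c(m)-c(0)\|\ge|\xi(m)-\xi(0)|=2$. So
$$2d(x,C)\ge\|x_m-x\|\ge2-\varepsilon\ge1,\qquad\|x_{2m}-x\|\le\varepsilon .$$
Each $P_{C_{S_k}}$ is the limit of the powers of $\prod_{i\in S_k}P_{C_i}$ \cite{H}. Replacing it by a high power, we get a product $T$ which contains all the projections and satisfies
$$\|Tx-x\|\le2\varepsilon\le4B^{-n/100}d(x,C).$$
Since $B>\kappa^{1/35}$ and $n\ge N/(2q)$, the theorem follows.
\end{proof}

\noindent{\bf Remark.} In this construction $P_{C_i}$ minimizes $\ip{Av}v$ over the $i$th block of unknowns. So the example is a block Gauss--Seidel iteration with at most $N$ blocks, for a positive definite matrix with condition number at most $32B^{12}\le\kappa^2$.

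\section{Perturbation}

The effect of perturbations is governed by the length of the trajectories, which we estimate first. No assumption on the order of the active sets is needed.

\begin{thm}
For a $\kappa$-regular family of $N$ closed convex sets,
$$\frac12\sum_k\|x^{(k)}-x^{(k-1)}\|\le\sum_k\delta_k\le(8/\nu)^N\kappa^{N-1}d(x^{(0)},C).$$
\end{thm}
\begin{proof}
Put $\Lambda_0=0$ and $\Lambda_j=(8/\nu)^j\kappa^{j-1}$ for $j\ge1$. We use induction on $N$, and we may assume that the trajectory is finite. We cut it into consecutive segments.

Suppose that a segment starts at $x\notin C$. Number the sets so that the distances $a_i=d(x,C_i)$ are nondecreasing, and let $b_j=d(x,C_1\cap\ldots\cap C_j)$, with $b_0=0$. Choose the largest $j<N$ such that $b_j\le a_{j+1}/4$, and put $a=a_{j+1}$. By regularity $b_{l+1}\le\kappa\max\{b_l,a_{l+1}\}$. Hence $b_{l+1}\le4\kappa b_l$ for $l>j$. Also $b_{j+1}\le\kappa a$, and $b_1=a$ if $j=0$. Thus
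\begin{equation}\label{gap}
d(x,C)\le4^{N-1-j}\kappa^{N-\max\{j,1\}}a .
\end{equation}

End the segment with the first step $k$ at which an index greater than $j$ is active. By the induction hypothesis the earlier steps of the segment contribute at most $\Lambda_jb_j\le\Lambda_ja/4$ to $\sum\delta_l$. By (\ref{stay}) we have $\|x^{(k-1)}-x\|\le a/2$, so $\delta_k\ge a/2$. In view of (\ref{gap}) and (\ref{fejer}), the whole segment contributes at most
\begin{multline*}
\frac{\Lambda_ja}4+\delta_k\le(\Lambda_j+2)\frac{\delta_k^2}a
\le2\Bigl(\frac{8\kappa}\nu\Bigr)^{N-1}\frac{d^2(x,C)-d^2(x^{(k)},C)}{\nu\,d(x,C)}\\
\le\frac{\Lambda_N}2\bigl(d(x,C)-d(x^{(k)},C)\bigr).
\end{multline*}
These bounds telescope. A last segment in which no such step $k$ occurs contributes at most $\Lambda_{N-1}d(x^{(0)},C)$, and the steps after reaching $C$ contribute nothing. Since $\Lambda_{N-1}\le\Lambda_N/2$, the proof is complete.
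\end{proof}

\noindent{\bf Remark.} Regularity was used only for pairs $C_S,C_i$. Hence Theorem 3 and the following corollary also hold with the constant $\kappa_*$ of \cite{GT,BT}.

\begin{cor}
Let $C_1,\ldots,C_N$ be a $\kappa$-regular family of closed linear subspaces. Let $\widetilde x^{(k)}$ be generated from $x^{(0)}$ with the same weights as $x^{(k)}$, but with $C_i$ replaced at step $k$ by $C_i+e_i^{(k)}$, where $\|e_i^{(k)}\|\le\varepsilon$. Then for all $n$
$$\|\widetilde x^{(n)}-x^{(n)}\|\le2(8/\nu)^N\kappa^{N-1}\varepsilon .$$
\end{cor}
\begin{proof}
The operators $Q_k=Q_{\beta^{(k)}}$ are self-adjoint, and
$$\widetilde x^{(n)}-x^{(n)}=\sum_{k=1}^nQ_n\cdots Q_{k+1}\sum_i\beta_i^{(k)}(I-P_{C_i})e_i^{(k)} .$$
So for a unit vector $v$,
\begin{equation}\label{dual}
\ip{\widetilde x^{(n)}-x^{(n)}}v\le2\varepsilon\sum_{k=1}^n\max_{i\in I^{(k)}}d(Q_{k+1}\cdots Q_nv,C_i).
\end{equation}
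Apply Theorem 3 to the trajectory of $v$ with the weights in reverse order.
\end{proof}

With translations independent of $k$, Corollary 1 is a quantitative form of Meshulam's theorem. Its exponent cannot be lowered.

\begin{thm}
For $N\ge2$ and $\kappa\ge12\sqrt N$ there is a $\kappa$-regular family of $N$ subspaces of $\mathbb R^{4N-6}$ with the following property. Some finite sequence of projections onto translates of these subspaces, by vectors of norm at most $1$, takes the origin to a point of norm at least
$$\bigl(\kappa/(360\sqrt N)\bigr)^{N-1}.$$
Hence for every $N\ge2$ the exponent $N-1$ is optimal both in Corollary 1 and in Theorem 3.
\end{thm}
\begin{proof}
Put $\alpha=12\sqrt N/\kappa\le1$. Take an orthonormal basis consisting of $g_j,w_j$ for $2\le j\le N$ and $f_j,h_j$ for $3\le j\le N$. Define
\begin{align*}
C_1^\perp&=\lin\{g_2+\alpha w_2,\ g_3,\ldots,g_N\},\\
C_2^\perp&=\lin\{g_2,\ f_3+g_3,\ldots,f_N+g_N\},\\
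C_j^\perp&=\lin\{g_j+\alpha w_j,\ w_{j-1}+f_j+h_j\},\qquad j\ge3 .
\end{align*}
The $4N-6$ listed normal vectors have norm at most $2$. Suppose that a vector $y$ has inner products of modulus at most $2$ with all of them. Then its coordinates along $g_j,f_j,w_j,h_j$ are at most $2,4,4/\alpha,10/\alpha$ in modulus, so $\|y\|\le\kappa$. In particular the normal vectors form a basis. If $d(x,C_i)\le1$ for $i\in S$, choose $y$ having the same inner products as $x$ with the normal vectors of these $C_i$, and orthogonal to the other normal vectors. Then $x-y\in C_S$ and $\|y\|\le\kappa$. This proves (\ref{reg}).

Let $X_j$ be spanned by the basis vectors with index at most $j$. It is invariant under $P_{C_1},\ldots,P_{C_j}$. Call a map of $X_j$ \emph{$j$-admissible} if it is a limit of compositions of projections onto sets $C_i+e$ with $i\le j$, $e\in X_2$ and $\|e\|\le1$. Such maps are affine and are closed under composition. We claim that some $j$-admissible map takes $0$ to $R_jw_j$, where
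$$R_j=\alpha^{-1}(30\alpha)^{2-j}.$$
By scaling the translations, the same is then true for $\theta w_j$ whenever $|\theta|\le R_j$.

For $j=2$ alternate between the lines $\ip x{g_2}=0$ and $\ip x{g_2+\alpha w_2}=1$ in $X_2$. They meet at $w_2/\alpha$.

Let $j\ge3$ and $R=R_{j-1}$. The first $j-1$ subspaces intersect $X_j$ in $\lin\{h_j,w_j\}$. Let $\Pi$ be the projection onto this plane. Unperturbed cyclic projections, followed by the maps given by the induction hypothesis, show that
$$O_\theta(x)=\Pi x+\theta w_{j-1},\qquad|\theta|\le R,$$
is $j$-admissible. Start from $\omega w_j$ with $0\le\omega\le R/(30\alpha)$, and put
$$u=\frac{\alpha\omega}{1+\alpha^2},\qquad z=\frac R6-\frac u2\in\Bigl[\frac{3R}{20},\frac R6\Bigr].$$
Write $a=g_j+\alpha w_j$ and $b=w_{j-1}+f_j+h_j$; these vectors are orthogonal. Apply $O_{-R}$, and then $P_{C_j},P_{C_2},P_{C_j}$. The three projections add, in turn,
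$$-ua+\frac R3\,b,\qquad-z(f_j+g_j),\qquad\frac z{1+\alpha^2}\,a+\frac z3\,b .$$
The coordinate along $w_j$ is now $(\omega+\alpha z)/(1+\alpha^2)$, and the coordinate along $h_j$ is $\theta=(R+z)/3\le R/2$. Next apply $O_{2\theta}$, $P_{C_j}$ and $O_0$. This cancels the coordinate along $h_j$ and leaves $\omega'w_j$, where
$$\omega'=\frac{\omega+\alpha z}{(1+\alpha^2)^2}\ge\omega+\frac{\alpha z-3\alpha^2\omega}4\ge\omega+\frac{\alpha R}{80}.$$
Starting from $\omega=0$, finitely many repetitions give $\omega\ge R/(30\alpha)=R_j$. This proves the claim.

Since $R_N>(30\alpha)^{1-N}$, the first assertion follows. By (\ref{dual}), some unperturbed sequence of projections starting at a unit vector has length at least $\frac12(30\alpha)^{1-N}$. This gives the assertion about Theorem 3.
\end{proof}

\section{Intermittent control}

For comparison we record the standard estimate for rounds of bounded length (compare the linear convergence results in \cite{BB}).

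\begin{pro}
If the family is $\kappa$-regular and the steps $1,\ldots,p$ form a round, then
$$d^2(x^{(p)},C)\le\Bigl(1-\frac\nu{4p\kappa^2}\Bigr)d^2(x^{(0)},C).$$
\end{pro}
\begin{proof}
Every $i$ is active in some step, so $d(x^{(0)},C_i)\le2\sum_k\delta_k$. Hence $d^2(x^{(0)},C)\le4p\kappa^2\sum_k\delta_k^2$, and we apply (\ref{fejer}).
\end{proof}

\noindent{\bf Example.} Take the subspaces of Theorem 2. With cyclic control, $O(N\kappa^2)$ rounds halve the error from every starting point. Repetition of the round $T$ needs at least $\frac12\kappa^{c_0N}$ rounds from the point $x$. By Proposition 2, any such round has at least $\frac18\kappa^{c_0N-2}$ steps.

\medskip
\noindent{\bf Remark.} High dimension is necessary as well. For successive projections onto $N$ subspaces, each of dimension or codimension at most $d$, it is proved in \cite{KKM} that
$$\|x^{(k)}-x^{(0)}\|^2\le K(N,d)\bigl(\|x^{(0)}\|^2-\|x^{(k)}\|^2\bigr)$$
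for some constant $K(N,d)$. A round visits every subspace, so by (\ref{reg}) it multiplies $d^2(\cdot,C)$ by at most $1-1/(K(N,d)\kappa^2)$. Thus an exponent larger than $2$ requires both the lengths of the rounds and the dimensions of the blocks to grow with $\kappa$.

\end{document}
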